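# Submodular Flows and Graph Factors with Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Király, Lau and Singh showed that two problems admit degree bounds at the price of an additive violation: matroid bases, with bounds on the hyperedges of a hypergraph of bounded degree, and 0-1 submodular flows, with bounds on the total degree of each node. We study the common generalization, in which a 0-1 submodular flow has lower and upper bounds on arbitrary sets of arcs. Suppose that every arc lies in at most $\Delta$ of these sets, and let $\nu(Y)$ be the size of a largest matching in the set $Y$. Given the usual separation oracle, we find in polynomial time a submodular flow of cost at most OPT that violates the bounds on each set $Y$ by $O(\sqrt\Delta+\nu(Y))$. Unless P = NP, neither term can be improved by more than a constant factor. The same upper bound holds for factors with prescribed degrees in general graphs, and both results extend to weighted constraints. The proofs combine lower bounds on the dimensions of faces of the two polytopes with an adaptation of the vector balancing algorithm of Guo, Fang and Lu. We also show that for matroid bases with both lower and upper bounds and $\Delta=2$, violation $\Delta-1$ cannot always be achieved at the cost of the linear relaxation.

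## 1. Introduction

Adding degree bounds to a tractable optimization problem usually makes even feasibility NP-complete. For some problems an additive violation of the bounds restores tractability, with no loss in cost. Spanning trees are the best known case [22]. Király, Lau and Singh [18] found two much larger classes.

- For matroid bases, lower and upper bounds on the hyperedges of a hypergraph of maximum degree $\Delta$ can be met within $2\Delta-1$.
- For 0-1 submodular flows, bounds on the number of chosen arcs at each node can be met within 1.

The first result allows general side constraints, and the second allows a general polyhedron. One cannot have both with an error that depends only on $\Delta$. A 0-1 circulation on a long directed cycle uses all arcs or none, so the single requirement to use half of them is violated badly. We show that, up to a constant factor, the size of a largest matching inside a constraint accounts for all such losses.

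Graphs and digraphs may have parallel edges but no loops, and all numerical data are rational. A *matching* is a set of pairwise node-disjoint edges or arcs. For a vector $a$ indexed by the edges, let

$$\nu(a)=\max\Big\{\sum_{e\in N}|a_e| : N\text{ is a matching}\Big\}.$$

For an edge set $Y$, $\nu(Y)$ is the size of a largest matching in $Y$. For a matrix $A$, $\kappa(A)$ is the largest Euclidean norm of a column. The letter $C$ denotes an absolute constant.

### 1.1. Minimum Crossing Submodular Flow

Two sets $X,Z\subseteq V$ *cross* if $X\cap Z$, $X\setminus Z$, $Z\setminus X$ and $V\setminus(X\cup Z)$ are all nonempty. Let $D=(V,E)$ be a digraph. Let $b:2^V\to\mathbb Z\cup\{+\infty\}$ be *crossing submodular*, meaning that $b(X)+b(Z)\ge b(X\cap Z)+b(X\cup Z)$ whenever $X$ and $Z$ cross. Write $\chi_X$ for the vector that is $1$ on the arcs entering $X$, $-1$ on the arcs leaving $X$, and $0$ elsewhere. A *fractional submodular flow* is a point of the polytope

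$$P(D,b)=\{x\in[0,1]^E:\ \chi_X\cdot x\le b(X)\text{ for all }X\subseteq V\}.$$

Edmonds and Giles [10] proved that its vertices are integral. They are the *0-1 submodular flows*. We assume throughout that the inequalities can be separated in polynomial time, as they can in all our applications.

In the MINIMUM CROSSING SUBMODULAR FLOW problem we are also given arc costs $c$, a hypergraph $\mathcal H$ on $E$ of maximum degree $\Delta$, and integers $f(Y)\le g(Y)$ for $Y\in\mathcal H$. We seek a cheapest 0-1 submodular flow $z$ with $f(Y)\le z(Y)\le g(Y)$ for all $Y\in\mathcal H$. Its cost is denoted by OPT, and statements involving OPT assume that such a flow exists.

**Theorem 1.** *There is a deterministic polynomial time algorithm that takes $x\in P(D,b)$, costs $c$, and a matrix $A$ with rows $a_1,\dots,a_m\in\mathbb Q^E$, and returns a 0-1 submodular flow $z$ that agrees with $x$ on its integral coordinates and satisfies*

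$$c\cdot z\le c\cdot x,\qquad |a_i\cdot(z-x)|\le C\big(\kappa(A)+\nu(a_i)\big)\quad(i=1,\dots,m).\tag{1}$$

*In particular, for MINIMUM CROSSING SUBMODULAR FLOW one can find in polynomial time a 0-1 submodular flow of cost at most OPT that violates the bounds on each hyperedge $Y$ by at most $C(\sqrt\Delta+\nu(Y))$.*

Call a constraint *local* if all its arcs have a common endpoint. Local constraints are met within $O(\sqrt\Delta)$, however many of them there are at a node. Both problems of [18] have only local constraints, so Theorem 1 contains both results up to the constant factor. The next theorem shows that each of the two terms is needed.

**Theorem 2.**

*(a) For every digraph $D$ and every $a\in\mathbb Q^E$ there are $b$ and $x\in P(D,b)$ such that $|a\cdot(z-x)|\ge\nu(a)/4$ for every 0-1 submodular flow $z$ that agrees with $x$ on its integral coordinates.*

*(b) If $\Delta$ is a power of two, there are a star $D$, a function $b$, a point $x\in P(D,b)$ and a hypergraph of maximum degree at most $\Delta$ such that every 0-1 vector $z$ has $|z(Y)-x(Y)|\ge\sqrt\Delta/6$ for some hyperedge $Y$.*

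*(c) There is an $\varepsilon>0$ for which the following tasks are NP-hard on feasible instances of MINIMUM CROSSING SUBMODULAR FLOW: achieving violation at most $\varepsilon\sqrt\Delta$ when $D$ is a star; and, for any fixed integer $t\ge1$, achieving violation less than $t$ when $\Delta=1$ and $\nu(Y)\le3t$ for all hyperedges $Y$.*

### 1.2. Minimum Crossing Factor

Let $G=(V,E)$ be a graph, not necessarily bipartite, and let $d:V\to\mathbb Z_+$. A *$d$-factor* is an edge set with exactly $d(v)$ edges at each node $v$. The MINIMUM CROSSING FACTOR problem asks for a cheapest $d$-factor subject to hyperedge bounds as above. The polytope of $d$-factors requires odd set inequalities, yet the same guarantee holds.

**Theorem 3.** *There is a deterministic polynomial time algorithm that takes a point $x$ in the convex hull of the $d$-factors of $G$, costs $c$ and a matrix $A$, and returns a $d$-factor $z$ satisfying (1). In particular, MINIMUM CROSSING FACTOR can be solved at cost at most OPT with violation at most $C(\sqrt\Delta+\nu(Y))$ on each hyperedge $Y$.*

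The costs in Theorems 1 and 3 are arbitrary. By the separating hyperplane theorem, $x$ is therefore a convex combination of solutions that each satisfy all the row bounds in (1).

### 1.3. Matroid Bases with Lower and Upper Bounds

If only upper bounds or only lower bounds are present, the violation for matroid bases drops to $\Delta-1$, and the cost is still at most that of the natural linear relaxation [18]. For node degrees in spanning trees this holds with both kinds of bounds [22]. Remark 1 of [18] raises the two-sided question for matroids and exhibits a point at which their algorithm stops. We show that every method of rounding this relaxation must fail.

**Theorem 4.** *There is an instance of MINIMUM BOUNDED DEGREE MATROID BASIS, with a partition matroid, both lower and upper bounds, and $\Delta=2$, whose linear relaxation has a solution of cost $0.99$, while every basis that violates each bound by at most one has cost $1$.*

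### 1.4. Earlier Work and Methods

For a single matroid on $n$ elements, Bansal and Nagarajan [5] obtained violation $O(\sqrt\Delta\log n)$. Bérczi, Liu, Reis and Tarnawski [6] extended the $O(\Delta)$ bound to weighted constraints, and they note the long cycle obstruction for two matroids. Bansal et al. [4] treated arbitrary hyperedges for a covering version of polymatroid intersection, losing a factor 2 in the cost and in the bounds, and for a restricted class of lattice polyhedra. For bipartite assignments, local constraints satisfy Chernoff bounds under suitable randomized roundings [1, 13]. Those errors grow with the fractional value of the constraint.

Guo, Fang and Lu proved the Komlós conjecture [16] and then gave an algorithm for it [17], building on [3, 15]. This gives error $O(\kappa(A))$ when there are no hard constraints. Ercan [12] obtains related bounds under strongly base-orderable or totally unimodular constraints, by means of simultaneous exchanges.

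Our rounding procedure is an adaptation of [17]. We take from that paper the classification of rows, the deletion of dominant entries, the Gram matrix of squared rows, and the count that yields a direction of nonpositive curvature. We use a different potential and move inside the faces of a polytope. The idea of running a discrepancy walk in the dimensions left free by iterative relaxation appears in [2, 5].

Such walks need the dimension of the current face to be proportional to the number of fractional variables. This fails for both of our polytopes, whose one-dimensional faces can have arbitrarily many fractional coordinates. We show that the dimension is at least proportional to the number of fractional edges *at nodes of large fractional degree*. For submodular flows this develops the counting argument of [18]. For factors it uses matching theory in the spirit of [11]. The walk stops tracking an edge once both its ends have small fractional degree. All the edges abandoned in this way lie in a bounded number of matchings, which gives the term $\nu$.

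Section 2 contains applications and Section 3 the rounding procedure. Submodular flows are treated in Section 4, factors in Section 5, and Theorem 4 in Section 6.

## 2. Applications

### 2.1. Matroid Bases with Exact Quotas

Let $M$ be a matroid on $E$ with rank function $\mathrm{rk}$, given by an oracle. Let $E_1,\dots,E_t$ partition $E$, and let the integers $k_1,\dots,k_t$ sum to $\mathrm{rk}(E)$. We seek a cheapest basis $B$ with $|B\cap E_j|=k_j$ for all $j$, subject to hyperedge bounds. An example is a spanning tree with a prescribed number of edges of each colour and with bounds on the degree of each node in each colour.

**Corollary 1.** *If every hyperedge lies inside one class $E_j$, one can find in polynomial time a basis of cost at most OPT that meets all quotas exactly and violates the hyperedge bounds by $O(\sqrt\Delta)$.*

**Proof.** Take a node for each element and a node $s_j$ for each class, with an arc from $s_j$ to every $e\in E_j$. The function $b(X)=\mathrm{rk}(X\cap E)-\sum_{s_j\in X}k_j$ is submodular. Its 0-1 flows are the independent sets with at least $k_j$ elements in each $E_j$, which are the bases meeting the quotas. Every hyperedge is local, so Theorem 1 applies. ∎

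### 2.2. Directed Cut Covers and Orientations

Directed cut covers are 0-1 submodular flows on the given digraph. So are the arc sets whose reversal makes it $k$-arc-connected [18, Sections 2.4 and 2.5]. Theorem 1 therefore applies to both, with any number of weighted constraints at each node. It also gives the following existence result.

**Corollary 2.** *Let $G$ be $2k$-edge-connected, and let $G_1,\dots,G_m$ be subgraphs such that each edge lies in at most $\Delta$ of them. Then $G$ has a $k$-arc-connected orientation in which the in-degree and out-degree of every node in every $G_j$ differ by $O(\sqrt\Delta)$.*

**Proof.** Fix any orientation $D$. For $\emptyset\ne X\subsetneq V$, let $b(X)$ be the number of arcs entering $X$ minus $k$, and let $b(\emptyset)=b(V)=0$. The 0-1 flows are the arc sets whose reversal gives a $k$-arc-connected orientation, and $x\equiv1/2$ lies in $P(D,b)$.

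For each $v$ and $j$, let the restriction $a$ of $\chi_{\{v\}}$ to $G_j$ be a row of $A$. Then $\kappa(A)\le\sqrt{2\Delta}$ and $\nu(a)\le1$. After reversing $z$, the in-degree minus the out-degree of $v$ in $G_j$ is $-2a\cdot(z-x)$. ∎

### 2.3. T-Joins and Degree Intervals

**Corollary 3.** *Theorem 3 remains true if $d$-factors are replaced by $T$-joins, or by the edge sets whose degree at each node $v$ lies in a given integer interval $[l(v),u(v)]$.*

**Proof.** It suffices to embed $G$ in a graph whose $d$-factors restrict to exactly the required edge sets. We then lift $x$ and extend $A$ and $c$ by zeros, which changes neither $\kappa$ nor $\nu$.

For $T$-joins, let $d(v)\in\{\deg(v),\deg(v)+1\}$ be odd exactly when $v\in T$. Attach $\lfloor d(v)/2\rfloor$ triangles at $v$, and prescribe degree 1 at their new nodes.

For intervals we may assume $0\le l(v)\le u(v)\le\deg(v)$. Take two copies of $G$, join the copies of $v$ by $u(v)-l(v)$ parallel edges, and prescribe degree $u(v)$ at both. ∎

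### 2.4. Equitable Edge Colourings

An edge colouring is *equitable* if at every node the numbers of edges of any two colours differ by at most one.

**Corollary 4.** *For every bipartite graph, every matrix $A$ and every $k\ge1$, there is an equitable $k$-edge-colouring in which each colour class $B$ satisfies $|a_i(B)-a_i(E)/k|\le3C(\kappa(A)+\nu(a_i))$ for all $i$.*

**Proof.** For $k\ge2$, put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. By total unimodularity, $x\equiv k_1/k$ is a convex combination of edge sets whose degrees are those of $x$ rounded up or down. Corollary 3 gives such a set satisfying (1). Colour it recursively with $k_1$ colours, and its complement with $k_2$ colours.

A degree between $qk$ and $(q+1)k$, for an integer $q$, splits into degrees between $qk_j$ and $(q+1)k_j$. Hence the final colouring is equitable. Passing to a part with $k'$ colours changes the weight per colour in row $i$ by at most $C(\kappa(A)+\nu(a_i))/k'$. Along a branch of the recursion, read upwards, the values of $k'$ are at least $1,2,3,5,9,\dots$. Their reciprocals sum to less than 3. ∎

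## 3. Rounding in Flexible Polytopes

Let $E$ be the edge set of a graph or digraph, let $n=|E|$, and let $P\subseteq[0,1]^E$ be a polytope with 0-1 vertices. For $x\in P$ we use the following notation.

- $P_x$ is the smallest face of $P$ containing $x$, and $L(x)$ is the linear space parallel to it.
- $F(x)=\{e:0<x_e<1\}$ is the set of fractional edges.
- A *hub* is a node incident with at least six edges of $F(x)$.
- $S(x)$ is the set of edges of $F(x)$ incident with a hub.

If $x'\in P_x$, then $F(x')\subseteq F(x)$ and $S(x')\subseteq S(x)$. We call $P$ *flexible* if

$$\dim L(x)\ge|S(x)|/12\qquad\text{for every }x\in P.$$

**Theorem 5.** *Let $P$ be a flexible 0-1 polytope with a polynomial time separation or optimization oracle. Given $x\in P$, $c$ and $A$, one can find in deterministic polynomial time a vertex $z$ of $P_x$ satisfying (1).*

**Proof.** Denote the input point by $x^0$, and assume $A\ne0$. Append the negatives of all rows to $A$, and divide the result by a rational number between $\sqrt2\kappa(A)$ and $2\kappa(A)$. All columns now have norm at most 1. Put $\gamma=2^{10}$. It suffices to achieve $c\cdot z\le c\cdot x^0$ and

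$$a_i\cdot(z-x^0)\le3\gamma^2+48+9\nu(a_i)\qquad\text{for all }i.\tag{2}$$

**The state.** The algorithm maintains a point $x\in P$ and, for each row $i$, a set $T_i$ of *tracked* edges. Initially $T_i$ is the support of $a_i$, and edges are only deleted from it. Let $x^{(i)}_e$ be the current value $x_e$ if $e\in T_i$, and the value of $x_e$ at the time of deletion otherwise. With sums over the support of $a_i$, define

$$\ell_i=\sum_e a_{ie}\big(x^{(i)}_e-x^0_e\big).$$

Let $p_i\in\mathbb Q^E$ have entries $a_{ie}^2$ on $T_i$ and $0$ elsewhere, and put $q_i=\sum_ep_{ie}$.

*Cleaning* applies two rules to every row. Neither changes $\ell_i$.

- **(R1)** Delete from $T_i$ all edges outside $S(x)$.
- **(R2)** While some $e\in T_i$ has $a_{ie}^2>q_i/\gamma^2$, delete it and update $q_i$.

Row $i$ is *large* if $q_i>\gamma^2$, *small* if $0<q_i\le\gamma^2$, and *empty* if $q_i=0$. For a small row, let $r_i$ be the least number of the form $2^j$, $j\in\mathbb Z$, with $r_i^2\ge q_i$. Thus $r_i\le\gamma$ and $q_i>r_i^2/4$. Define

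$$G_i=\sum_ep_{ie}x_e(1-x_e),\qquad \sigma_i=\gamma^2-\ell_i-\gamma\Big(\frac{G_i}{r_i}+\frac{r_i}4\Big),\qquad w_i=\frac{\gamma^2}{\sigma_i^4},$$

and

$$W=\sum_{i\text{ small}}w_i\,p_ip_i^{\mathsf T}+\gamma^{-2}\sum_{i\text{ large}}\operatorname{diag}(p_i),\qquad \Phi=\mathbf 1^{\mathsf T}(I-W)^{-1}\mathbf 1.$$

The $n\times n$ matrix $W$ is positive semidefinite and has nonnegative entries. Norms of vectors are Euclidean, and norms of matrices are operator norms.

A state is *admissible* if $\ell_i\le1$ for all large rows, $\sigma_i>0$ for all small rows, and $\|W\|<1$. It is *good* if it is admissible, has just been cleaned, and has $\Phi\le3n$.

**Claim 3.1.** *After the first cleaning the state is admissible and $\Phi\le2n$. Any later cleaning of an admissible state keeps it admissible and does not increase $\Phi$.*

**Proof.** Consider a small row with $\ell_i\le1$. Since $G_i\le r_i^2/4$, we have $\sigma_i\ge\gamma^2/2-1\ge\gamma^2/4$. The Cauchy–Schwarz inequality gives $p_ip_i^{\mathsf T}\preceq q_i\operatorname{diag}(p_i)$. Hence

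$$w_ip_ip_i^{\mathsf T}\preceq256\gamma^{-4}\operatorname{diag}(p_i)\preceq\gamma^{-2}\operatorname{diag}(p_i).\tag{3}$$

Initially all $\ell_i$ are zero, so $W\preceq\gamma^{-2}I$. This proves the first statement.

For the second, use primes for the values after cleaning. If a row stays small, then $G_i'\le G_i$ and $r_i'\le r_i$. The function $r\mapsto G_i'/r+r/4$ is nondecreasing for $r\ge r_i'$, because $G_i'\le r_i'^2/4$. Thus $\sigma_i'\ge\sigma_i$, and the term of this row in $W$ does not increase in any entry.

Let $W^\circ$ be obtained from $W'$ by using the term $\gamma^{-2}\operatorname{diag}(p_i')$ for every row that was large before cleaning. Then $0\le W^\circ\le W$ entrywise. It follows that $\|W^\circ\|\le\|W\|$, and that the potential $\sum_{k\ge0}\mathbf 1^{\mathsf T}(W^\circ)^k\mathbf 1$ of $W^\circ$ is at most $\Phi$. The newly small rows have $\sigma_i'>0$ and satisfy (3). Hence $W'\preceq W^\circ$, and passing from $W^\circ$ to $W'$ increases neither the norm nor the potential. ∎

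When we differentiate with respect to $x$, the sets $T_i$, the numbers $r_i$ and the recorded values of deleted edges are held fixed. For a small row we have

$$\sigma_i(x+th)=\sigma_i+t\,\nabla\sigma_i\cdot h+t^2\frac{\gamma}{r_i}\sum_ep_{ie}h_e^2.\tag{4}$$

The partial derivative $\partial_e\sigma_i$ equals $-a_{ie}-(\gamma/r_i)a_{ie}^2(1-2x_e)$ on $T_i$ and vanishes elsewhere. After cleaning, $|a_{ie}|\le r_i/\gamma$ on $T_i$, and so

$$(\partial_e\sigma_i)^2\le4p_{ie}.\tag{5}$$

**Claim 3.2.** *In a good state with $|S(x)|\ge48$, there is a nonzero $h\in L(x)$ such that*

$$x\cdot h=0,\qquad\nabla\Phi\cdot h=0,\qquad\sum_{e\in T_i}a_{ie}h_e=0\ \text{ for all large }i,\qquad h^{\mathsf T}\nabla^2\Phi\,h\le0.$$

**Proof.** Put $s=|S(x)|$ and $y=(I-W)^{-1}\mathbf 1$. All tracked edges lie in $S(x)$, so

$$\sum_iq_i\le s,\qquad\sum_{i\text{ small}}w_iq_i^2\le\mathbf 1^{\mathsf T}W\mathbf 1\le s.\tag{6}$$

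Dots denote derivatives in direction $h$. We impose four groups of homogeneous linear equations on $h\in L(x)$.

*Group 1* consists of the equations in the statement. By (6) there are at most $2+s/\gamma^2$ of them.

*Group 2.* Call a small row *critical* if $\sigma_i<r_i$, and require $\dot\sigma_i=0$ for each critical row. Such a row has $w_iq_i^2>\gamma^2/16$, so by (6) there are at most $16s/\gamma^2$ of them.

*Group 3.* Rule (R2) gives $\|p_i\|^2\le q_i^2/\gamma^2$, so (6) implies $\operatorname{tr}W\le2s/\gamma^2$. Hence at most $4s/\gamma^2$ eigenvalues of $W$ exceed $1/2$. Require $\dot Wy$ to be orthogonal to the corresponding eigenvectors.

*Group 4.* For a small row put $\omega_i=w_i(p_i\cdot y)^2/\sigma_i^2$. Summing over the small noncritical rows, let

$$Q=\sum_i\omega_i\nabla\sigma_i\nabla\sigma_i^{\mathsf T},\qquad R=\sum_i\omega_i\operatorname{diag}(p_i).$$

By (5), $Q_{ee}\le4R_{ee}$. So both matrices are supported on the at most $s$ coordinates with $R_{ee}>0$. On these coordinates $R^{-1/2}QR^{-1/2}$ has trace at most $4s$, and at most $42s/\gamma$ of its eigenvalues exceed $8\gamma/84$. Require $R^{1/2}h$ to be orthogonal to the corresponding eigenvectors. Then

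$$84\,h^{\mathsf T}Qh\le8\gamma\,h^{\mathsf T}Rh.\tag{7}$$

The total number of equations is at most $2+21s/\gamma^2+42s/\gamma<2+s/24\le s/12$. Since $P$ is flexible, they have a nonzero solution $h\in L(x)$.

It remains to bound

$$\ddot\Phi=y^{\mathsf T}\ddot Wy+2(\dot Wy)^{\mathsf T}(I-W)^{-1}\dot Wy.$$

By (4), the first term equals

$$\sum_{i\text{ small}}\omega_i\Big(20\dot\sigma_i^2-8\gamma\frac{\sigma_i}{r_i}\sum_ep_{ie}h_e^2\Big).$$

By Group 3, the second term is at most $4\|\dot Wy\|^2$. We have $\dot Wy=\sum_i\zeta_i\sqrt{w_i}\,p_i$, where $\zeta_i=-4\sqrt{w_i}(p_i\cdot y)\dot\sigma_i/\sigma_i$. Since $\sum_iw_ip_ip_i^{\mathsf T}\preceq I$, it follows that $\|\dot Wy\|^2\le\sum_i\zeta_i^2=16\sum_i\omega_i\dot\sigma_i^2$. Therefore

$$\ddot\Phi\le\sum_{i\text{ small}}\omega_i\Big(84\dot\sigma_i^2-8\gamma\frac{\sigma_i}{r_i}\sum_ep_{ie}h_e^2\Big).$$

The critical rows contribute nonpositive terms by Group 2. The other rows have $\sigma_i\ge r_i$, so their total is nonpositive by (7). ∎

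Set $\tau=2^{-33}n^{-8}$. Figure 1 gives the algorithm.

> 1. Set $x\leftarrow x^0$, let $T_i$ be the support of $a_i$ for each $i$, and clean.
> 2. While $|S(x)|\ge48$:
>    - (a) Find $h$ as in Claim 3.2, scaled so that $1/2\le\|h\|\le1$.
>    - (b) Find $u\in L(x)\cap(\tau^3/n^2)\mathbb Z^E$ with $\|u-\tau h\|\le\tau^3$. If $c\cdot u>0$, negate both $h$ and $u$.
>    - (c) Set $x\leftarrow x+\lambda u$, where $\lambda\in[0,1]$ is largest with $x+\lambda u\in P$. Clean.
> 3. Return a cheapest vertex $z$ of $P_x$.

**Figure 1.** Rounding in a flexible polytope.

For Step 2b, express $\tau h$ in a basis of $L(x)$ consisting of differences of vertices of $P_x$, and round the coefficients to multiples of $\tau^3/n^2$.

**Claim 3.3.** *If an iteration starts in a good state, then after the move in Step 2c and before cleaning, all small rows have $\sigma_i>0$, we have $\|W\|<1$, and $\Phi$ has increased by at most $2^{29}n^8\tau^3$.*

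**Proof.** We need two estimates at the starting point. First, $1>w_i\|p_i\|^2\ge w_ir_i^4/(16n)$ gives $\sigma_i\ge r_i/n$. Second, $W$ has a nonnegative unit eigenvector for its largest eigenvalue, and the entries of this vector sum to at least 1. Hence $\Phi\ge1/(1-\|W\|)$, and so $1-\|W\|\ge1/(3n)$.

Put $\rho=1/(144n^2)$. Let $v$ be a real unit vector and $t$ a complex number with $|t|\le\rho$. By (4), (5) and (R2),

$$|\sigma_i(x+tv)-\sigma_i|\le3r_i|t|\le\sigma_i/(48n).$$

Thus each $w_i$ changes by at most $w_i/(6n)$ in absolute value. The entries of $W(x+tv)-W$ are then bounded in absolute value by those of $W/(6n)$, so $\|W(x+tv)-W\|<1/(6n)$. Since $\|u\|\le2\tau\le\rho/2$, the first two assertions follow.

It also follows that $\Phi(x+tv)$ is holomorphic on the disc $|t|\le\rho$ and bounded there by $K=6n^2$. By Cauchy's estimates, its $k$-th Taylor coefficient has absolute value at most $K\rho^{-k}$. Therefore $\|\nabla\Phi\|\le K/\rho$ and $\|\frac12\nabla^2\Phi\|\le K/\rho^2$, and the terms of order at least three in $\Phi(x+\lambda u)$ sum to at most $2K(2\tau/\rho)^3$.

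Using $\nabla\Phi\cdot h=0$, $h^{\mathsf T}\nabla^2\Phi\,h\le0$ and $\|u-\tau h\|\le\tau^3$, we obtain

$$\Phi(x+\lambda u)-\Phi(x)\le\frac{K\tau^3}{\rho}+\frac{3K\tau^4}{\rho^2}+\frac{16K\tau^3}{\rho^3}\le\frac{20K\tau^3}{\rho^3}\le2^{29}n^8\tau^3.\qquad∎$$

**Termination.** Each move stays in the current face $P_x$. If $\lambda<1$, the dimension of this face drops, which happens at most $n$ times. Since $x\cdot h=0$, a move increases $\|x\|^2$ by at least $\lambda^2(\tau/2-\tau^3)^2-2\sqrt n\,\tau^3$. This is at least $\tau^2/8$ when $\lambda=1$, and at least $-\tau^2/8$ always. As $0\le\|x\|^2\le n$, at most $10n/\tau^2$ moves can occur.

Over this many moves, the increases of $\Phi$ allowed by Claim 3.3 total at most $n$. A large row has been large from the start, and each move changes its $\ell_i$ by at most $\sqrt n\,\tau^3$. These changes total at most 1. By Claims 3.1 and 3.3 and induction, the state after every cleaning is good. Hence Step 2a is always possible, and the algorithm terminates.

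**Cost and error.** No step increases the cost, and $z$ is a vertex of $P_{x^0}$. At the end $\ell_i\le\gamma^2$ for every row. For large and small rows this follows from admissibility, and $\ell_i$ no longer changes once the row is empty. We have

$$a_i\cdot(z-x^0)=\ell_i+\sum_ea_{ie}\big(z_e-x_e^{(i)}\big),$$

and each summand is at most $|a_{ie}|\le1$. There are four kinds of edges.

1. Fewer than 48 edges are still in $T_i$. They contribute at most 48.

2. An edge deleted by (R1) when it was integral contributes nothing.

3. When (R2) deletes $e$, we have $\sqrt{q_i}<\gamma|a_{ie}|\le\gamma$. The deletion lowers $\sqrt{q_i}$ by at least $a_{ie}^2/(2\sqrt{q_i})\ge|a_{ie}|/(2\gamma)$. So these edges contribute at most $2\gamma^2$ in total.

4. Let $N$ be the set of edges deleted by (R1) while fractional. Consider a node $v$ and the first time an edge at $v$ enters $N$. At that time $v$ is not a hub, so it has at most five fractional edges. Every edge of $N$ at $v$ is one of these, because integral coordinates never change. Hence $N$ has maximum degree at most five, and greedy edge colouring splits it into nine matchings. Its contribution is at most $9\nu(a_i)$.

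This proves (2).

**Running time.** The ellipsoid method provides affinely independent vertices spanning $P_x$, the value $\lambda$, and the final vertex [14, Chapter 6]. The three kinds of equations in the statement of Claim 3.2 define a rational subspace of $L(x)$. By that claim, the rational form $\nabla^2\Phi$ is not positive definite on it. Symmetric Gaussian elimination, stopped at the first nonpositive pivot, finds $h$. No eigenvectors need to be computed.

Maintain a common denominator of the coordinates of $x$ that is divisible by $n^2/\tau^3$. A move with $\lambda=1$ preserves it. A move with $\lambda<1$ is stopped by an inequality $\alpha\cdot x\le\beta$ of $P$, whose coefficients can be taken to be integers of polynomial length. Then $\lambda u=(\beta-\alpha\cdot x)\,u/(\alpha\cdot u)$, so the denominator is multiplied by an integer of length polynomial in $n$. There are at most $n$ such moves. Hence all numbers have polynomial length, and Theorem 5 is proved. ∎

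## 4. Minimum Crossing Submodular Flow

We use the standard uncrossing argument, as in [18, Claim 4.1]. We state it in a form that also covers odd cuts. A family is *cross-free* if no two of its members cross.

**Claim 4.1.** *Let a vector $\psi_X$ be given for each member $X$ of a family $\mathcal T\subseteq2^V$. Suppose that whenever $X,Z\in\mathcal T$ cross, $\psi_X$ is a linear combination of $\psi_Z$ and the vectors of those sets among $X\cap Z$, $X\cup Z$, $X\setminus Z$, $Z\setminus X$ that belong to $\mathcal T$. Then the vectors of any maximal cross-free subfamily $\mathcal F$ span all $\psi_X$, $X\in\mathcal T$.*

**Proof.** We use induction on the number of members of $\mathcal F$ that cross $X$. If there are none, then $X\in\mathcal F$. Otherwise let $Z\in\mathcal F$ cross $X$. None of the four sets crosses $Z$. So it suffices to show that any $U\in\mathcal F$ that crosses one of them also crosses $X$.

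Crossing is invariant under complementation, so we may assume that $U$ crosses $X\cap Z$. Since $U$ does not cross $Z$, we may also assume that $U\subseteq Z$ or $U\cap Z=\emptyset$. The latter is impossible. Thus $U\cap X$, $U\setminus X$ and $X\setminus U$ are nonempty, and $U\cup X\subseteq Z\cup X\ne V$. ∎

**Proof of Theorem 1.** We show that $P(D,b)$ is flexible. Fix $x\in P(D,b)$, and call $X$ *tight* if $\chi_X\cdot x=b(X)$. We have $\chi_X=\sum_{v\in X}\chi_{\{v\}}$ and $\chi_V=0$. In particular $\chi_X+\chi_Z=\chi_{X\cap Z}+\chi_{X\cup Z}$, so crossing tight sets have a tight intersection and a tight union.

By Claim 4.1, a cross-free family of tight sets spans the vectors of all tight sets. Complement the members that contain some fixed node, and add $V$. We obtain a laminar family $\mathcal L$ with the same span, and $\chi_X\cdot x$ is an integer for every $X\in\mathcal L$.

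The *cell* of $X\in\mathcal L$ is $X$ minus the members of $\mathcal L$ properly contained in it. The nonempty cells partition $V$, and each member of $\mathcal L$ is a union of cells. For a cell $Z$, the vector $\chi_Z$ is an integer combination of vectors of members of $\mathcal L$. Hence $\chi_Z\cdot x$ is an integer.

Contract each cell in the digraph $(V,F(x))$, keep the resulting loops, and discard isolated nodes. Call this digraph $D'$, and count a loop twice in the degree. No node $Z$ of $D'$ has degree 1, since $\chi_Z\cdot x$ would then be fractional.

A real circulation on $D'$, extended by zeros, is orthogonal to $\chi_Z$ for every cell. It is therefore orthogonal to the vector of every tight set, and it lies in $L(x)$. Consequently

$$\dim L(x)\ge|F(x)|-|V(D')|=\sum_{Z\in V(D')}\Big(\frac{\deg Z}2-1\Big)\ge\sum_{\deg Z\ge6}\frac{\deg Z}3\ge\frac{|S(x)|}3.$$

The last inequality holds because a cell containing a hub has degree at least six. Theorem 5 now gives (1).

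For the second statement, let $x$ minimize the cost over $P(D,b)$ subject to the hyperedge bounds. Let $A$ be the incidence matrix of $\mathcal H$. Then $c\cdot x\le\mathrm{OPT}$ and $\kappa(A)=\sqrt\Delta$. ∎

### 4.1. Lower Bounds and Hardness

**Proof of Theorem 2.** (a) There is a matching $u_1v_1,\dots,u_tv_t$ on which $a$ has constant sign and total absolute value at least $\nu(a)/2$. Let $b$ be zero on the sets $\{v_j,u_{j+1}\}$, $1\le j<t$, and on their complements. Let it be $+\infty$ elsewhere. No two sets of finite value cross, so $b$ is crossing submodular.

Let $x$ be $1/2$ on the matching and $0$ elsewhere. Then $x\in P(D,b)$, and every submodular flow supported on the matching is constant on it. Both 0-1 choices have error at least $\nu(a)/4$.

(b) This is the classical Hadamard example. Take a star with $\Delta$ arcs, $b\equiv+\infty$ and $x\equiv1/2$. Let $H$ be a Hadamard matrix of order $\Delta$ whose first row is all ones, and let $Y_i=\{e:H_{ie}=1\}$. For a 0-1 vector $z$ put $v=z-x$. Then $\|Hv\|=\Delta/2$, so some entry $(Hv)_i=2v(Y_i)-v(Y_1)$ has absolute value at least $\sqrt\Delta/2$. Hence $|v(Y_i)|$ or $|v(Y_1)|$ is at least $\sqrt\Delta/6$.

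(c) Charikar, Newman and Nikolov [7] proved that, for systems of $O(n)$ subsets of an $n$-element set, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$. We may assume that all sets have even size, since otherwise the discrepancy is not $0$. Regard the elements as the arcs of a star, with $b\equiv+\infty$ and $f(Y)=g(Y)=|Y|/2$. The instance is feasible if the discrepancy is $0$. A solution with violation at most $\varepsilon\sqrt\Delta$ is a colouring of discrepancy at most $2\varepsilon\sqrt\Delta$. As $\Delta=O(n)$, this distinguishes the two cases when $\varepsilon$ is small enough.

For the second task we reduce from ONE-IN-THREE SAT without negations, which is NP-complete [20]. For each variable take a separate directed cycle, with $t$ arcs for each occurrence of the variable and one further arc. Let $b\equiv0$, so that a 0-1 flow is a union of whole cycles. For each clause, the $3t$ arcs of its three occurrences form a hyperedge $Y$ with $f(Y)=g(Y)=t$. These hyperedges are disjoint. Since $z(Y)$ is always a multiple of $t$, a flow with violation less than $t$ selects exactly one variable in each clause. ∎

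## 5. Minimum Crossing Factor

We need two results from matching theory. Given a graph with integer node demands $d'$, call a node set *odd* if its total demand is odd. Write $\delta(U)$ for the set of edges with exactly one end in $U$.

- **Edmonds** [9] (see [21, Chapter 31]). The convex hull of the nonnegative integer edge vectors $y$ with $y(\delta(v))=d'(v)$ for all $v$ is described by these equations, by $y\ge0$, and by $y(\delta(U))\ge1$ for all odd sets $U$.
- **Lovász** [19]. A connected non-bipartite graph in which every edge lies in a perfect matching contains a subdivision of $K_4$ or of the triangular prism. In particular, it has at least four nodes of degree at least three.

**Proof of Theorem 3.** Linear functions can be optimized over the $d$-factor polytope in polynomial time [21]. By Theorem 5 it suffices to prove that this polytope is flexible. The second statement then follows as for Theorem 1.

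Fix a point $x$ of the polytope. Delete the integral edges, lower $d$ accordingly, and discard isolated nodes. Now every edge is fractional and every $d(v)$ is positive.

We build a graph $G'$ by Tutte's construction, leaving the hubs intact.

- Replace each edge $e=uv$ by a path $u,e_u,e_v,v$, and give the two new nodes demand 1.
- Give each hub $v$ demand $d(v)$.
- Replace each other original node $v$ by $d(v)$ copies of demand 1, each adjacent to all the nodes $e_v$.

Let $P'$ be Edmonds' polytope for $G'$. The map $y\mapsto(1-y(e_ue_v))_{e}$ sends the integral points of $P'$ onto the $d$-factors. Choose a vertex $y$ of the fibre of this map over $x$. The linear part of the map sends $L(y)$ into $L(x)$. It is injective on $L(y)$, because $y$ is a vertex of the fibre. So it suffices to show that $\dim L(y)\ge|S(x)|/12$.

Let $H$ be the support graph of $y$. Every edge of $H$ has value less than 1, so every node has degree at least two in $H$. Each hub has the same degree in $H$ as in $F(x)$. Call a node of degree at least three in $H$ a *branch node*. Let $n_3$ be the number of branch nodes and $n_h$ the number of hubs.

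Let $\psi_U$ be the incidence vector of $\delta(U)$ in $H$, and call an odd set $U$ *tight* if $y(\delta(U))=1$. Suppose that tight sets $X$ and $Z$ cross. If $X\cap Z$ is odd, then so is $X\cup Z$. The vector $\psi_X+\psi_Z-\psi_{X\cap Z}-\psi_{X\cup Z}$ is nonnegative, and its inner product with $y$ is at most zero. So this vector vanishes, and both $X\cap Z$ and $X\cup Z$ are tight. If $X\cap Z$ is even, the same argument applies to $X\setminus Z$ and $Z\setminus X$. Thus Claim 4.1 applies.

The total demand is even, so complements of tight sets are tight. We can therefore choose a laminar family $\mathcal L$ of tight sets whose vectors, modulo the span of the node vectors $\psi_{\{v\}}$, form a basis for the vectors of all tight sets. Then

$$\dim L(y)\ge|E(H)|-|V(H)|-|\mathcal L|.\tag{8}$$

The *children* of $U\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $U$, together with the singletons formed by the remaining nodes of $U$.

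**Claim 5.1.** *Every $U\in\mathcal L$ has a hub as a singleton child, or has at least three children that contain a branch node.*

**Proof.** Suppose that neither holds. Then every child is a tight odd set, and so is the complement of $U$. Contract each of these sets in $H$ and delete loops, obtaining a graph $H_U$. The point $y$ is a convex combination of integral points of $P'$, each of which meets every tight cut exactly once. Hence every edge of $H_U$ lies in a perfect matching.

Consider a child with no branch node. Its nodes have demand 1 and degree two, so it induces disjoint paths and cycles. One of these components is odd, and the edges leaving that component have total value at least 1. The edges leaving the child have total value exactly 1, so they all leave this component. Hence there are at most two of them.

It follows that $H_U$ has at most three nodes of degree greater than two. By Lovász's theorem, each component of $H_U$ is bipartite. In a bipartite graph, the incidence vector of the edges at any node is a signed sum of the corresponding vectors of the other nodes. Thus $\psi_U$ lies in the span of the vectors of its children. This contradicts the choice of $\mathcal L$. ∎

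A hub is a singleton child of at most one member of $\mathcal L$. At most $n_3/2$ members have three or more children containing branch nodes, because a rooted forest with $n_3$ leaves has at most $n_3/2$ nodes with three or more children. Hence $|\mathcal L|\le n_h+n_3/2$, and (8) gives

$$\dim L(y)\ge\sum_{v\in V(H)}\Big(\frac{\deg_Hv}2-1\Big)-\frac{n_3}2-n_h\ge\sum_{v\text{ hub}}\frac{\deg_Hv-5}2\ge\sum_{v\text{ hub}}\frac{\deg_Hv}{12}\ge\frac{|S(x)|}{12}.\qquad∎$$

## 6. Matroid Bases with Lower and Upper Bounds

The linear relaxation in Theorem 4 consists of the base polytope and the constraints $f(Y)\le x(Y)\le g(Y)$. Our example is a chain of forced choices, in the spirit of unsatisfiable formulas with few occurrences of each variable [8, 23].

**Proof of Theorem 4.** The ground set consists of sixteen pairs: $\{w,\bar w\}$, $\{s_0,\bar s_0\}$, and $\{s_j,\bar s_j\}$, $\{s_j',\bar s_j'\}$ for $j=1,\dots,7$. A basis contains exactly one element of each pair. The element $\bar w$ has cost 1, and all others have cost 0. We also write $s_0'=\bar s_0$ and $\bar s_0'=s_0$.

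Define $x$ by the following table, by $x(s_j')=x(s_j)$, and by requiring each pair to have total value 1.

| element | $w$ | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ | $s_7$ |
|---|---|---|---|---|---|---|---|---|---|
| $100x$ | 1 | 50 | 51 | 2 | 53 | 55 | 59 | 16 | 71 |

The hyperedges are $Y_1,\dots,Y_8$ below, together with copies $Y_1',\dots,Y_8'$. A copy is obtained by priming every $s_j$ and $\bar s_j$, and it has the same bound as the original. Bounds that are not listed are trivial.

| hyperedge | bound | $100\,x(Y)$ |
|---|---|---|
| $Y_1=\{w,s_0,\bar s_1\}$ | at most 1 | $1+50+49=100$ |
| $Y_2=\{\bar w,\bar s_0,\bar s_1,s_2\}$ | at least 2 | $99+50+49+2=200$ |
| $Y_3=\{s_1,s_2,\bar s_3\}$ | at most 1 | $51+2+47=100$ |
| $Y_4=\{\bar s_2,\bar s_3,s_4\}$ | at least 2 | $98+47+55=200$ |
| $Y_5=\{s_1,s_3,s_4,\bar s_5\}$ | at most 2 | $51+53+55+41=200$ |
| $Y_6=\{\bar s_2,\bar s_4,\bar s_5,s_6\}$ | at least 2 | $98+45+41+16=200$ |
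| $Y_7=\{\bar s_4,\bar s_6,s_7\}$ | at least 2 | $45+84+71=200$ |
| $Y_8=\{s_3,s_5,s_6,s_7\}$ | at most 2 | $53+59+16+71=199$ |

Each of $w,\bar w,s_0,\bar s_0$ occurs once in this table and once among the copies. Every other element occurs at most twice, and only in one of the two lists. Hence $\Delta=2$. The last column shows that $x$ is feasible, and its cost is $0.99$.

Let $B$ be a basis that violates each bound by at most one. Then $B$ contains no hyperedge with a listed upper bound entirely, and it meets every hyperedge with a listed lower bound.

Suppose that $w\in B$. One of $s_0$ and $s_0'$ is in $B$, and by symmetry we may assume that it is $s_0$. The hyperedges $Y_1,\dots,Y_7$, taken in this order, force $s_1,\dots,s_7$ into $B$. Then $Y_8\subseteq B$, a contradiction. Therefore $\bar w\in B$, and $B$ has cost 1. ∎

## 7. Concluding Remarks

We have not optimized the constant $C$ or the running time, and both are large. For small $\Delta$, the bounds of [18] are numerically better in the cases they cover.

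Theorem 4 compares the cost with the linear relaxation. It leaves open whether, for small $\Delta$, some other polynomial time method achieves two-sided violation $\Delta-1$ at cost at most OPT.

Theorem 5 applies to any flexible polytope over which one can optimize. A natural next case is that of edge sets whose degree vector lies in a constant-parity jump system. We do not know whether the dimensions of the faces of their convex hull obey a similar bound.
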